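# Renting Edge Computing Resources from a Menu: Order-Optimal Competitive Ratios under Monotone Switch Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider rents edge computation from a menu of $n$ levels, each with its own capacity and rent. It chooses a level before seeing the requests, and it pays for requests that overflow to the cloud and for changes of level. We ask which menus are hard to rent from. We assume that the switch costs form a monotone metric, in which no change costs less than a change contained in it. For every such menu, we show that the optimal competitive ratio is $\Theta(1+h+b)$ with universal constants. Here $h$ is the depth of a binary search that the menu can force, and $b$ measures its exposure to single-slot bursts. Both are computable in polynomial time. The upper bound is deterministic and the lower bound holds for randomized policies. Without monotonicity, the deterministic and randomized ratios can be exponentially far apart. For a flat switch fee that is large relative to per-slot costs, we also show that the worst $n$-level menu has deterministic ratio $\log_2 n+\Theta(\log\log n)$.

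## 1 Introduction

Latency-sensitive services are often hosted on rented edge servers close to their users, with the cloud absorbing the requests that the edge cannot serve. The vendor typically offers many sizes. Prices need not be linear or convex in capacity, and a change of size may carry a fixed cost, such as a restart, as well as a cost that grows with the change.

Madnaik, Moharir and Karamchandani [1] modelled this with two levels of computation power. Their Better-Late-than-Never policy switches once hindsight shows that the other level would have been cheaper. With two levels, a policy only has to decide *when* to switch. With a longer menu it must also decide *where* to go, and hindsight may leave many levels plausible. This work asks how much that second decision costs, and how the cost can be read off the price list.

### 1.1 Our Contributions

We define two parameters of a menu, its search depth $h$ and its burst index $b$. Under monotone switch costs, we give a deterministic policy called Search-and-Zoom with competitive ratio $O(1+h+b)$. We also prove a randomized lower bound of $\Omega(1+h+b)$ on each individual menu (Theorem 1). No convexity of the rents is needed.

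For linear rents and fixed-plus-proportional switch costs, this gives a closed formula with a doubly logarithmic term (Corollary 2). For a flat fee that is large relative to per-slot costs, we find the leading constant of the worst-case deterministic ratio and the order of its second term (Theorem 2). Finally, we show that monotonicity cannot be dropped (Theorem 3).

### 1.2 Related Work

The hosting models of [1,2] have two levels, and that of [3] has three. Data-center right-sizing [4,5] allows many levels and admits constant ratios. It assumes convex operating costs and proportional switch costs, and reveals the current cost before the decision. Power-down and multislope ski-rental problems [6,7] allow general menus, but the unknown there is a duration. Online tracking [8,9] charges a flat fee per update and uses bisection and medians to limit the number of updates. That idea underlies our policies too.

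Apart from the one-slot delay, our problem is a metrical task system. For arbitrary tasks, the deterministic ratio is $2n-1$ [10]. The randomized ratio is $O(\log^2 n)$ in general and $O(\log n)$ on hierarchically separated trees [11].

Closest to our work are results on restricted sets of tasks. On uniform metrics, Burley and Irani [12] come within a factor $O(\log n)$ of the best deterministic ratio for a given task set. Bubeck and Rabani [13] and Gan, Sun and Umboh [14] give worst-case bounds in terms of the number of distinct requests. For renting, we come within a constant factor of the best ratio on each instance, for all monotone metrics and with the delay included.

Several tools are borrowed:

- The search depth and the pivot rule are modelled on Littlestone's dimension and his standard optimal algorithm [15].
- Phases that change scale appear in convex body chasing [16].
- The random binary search in Theorem 1(b) and the paired metric in Theorem 3 adapt constructions of [13].
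- Theorem 2 uses weight sharing [17,18] and the counting argument for search with lies [19].

## 2 Setting

A *menu* has levels $1,\dots,n$ with $n\ge2$, integer capacities $0\le\kappa_1<\dots<\kappa_n$, rents $0\le c_1<\dots<c_n$, and a metric $d$ of switch costs. We write $[j,l]$ for the interval of levels $\{j,\dots,l\}$, which is empty if $j>l$. Logarithms are to base 2.

*Request arrival process*: The numbers of requests $x_1,x_2,\dots$ are arbitrary non-negative integers. They do not depend on the policy's random choices.

*Sequence of events in each time-slot*: The policy chooses a level $r_t$ knowing $x_1,\dots,x_{t-1}$. Then $x_t$ requests arrive, and those beyond $\kappa_{r_t}$ go to the cloud. Initially $r_0=1$.

### 2.1 Cost Model and Constraints

The cost in slot $t$ is the sum of a rent cost, a service cost and a switch cost:
$$C_t=c_{r_t}+(x_t-\kappa_{r_t})^++d(r_{t-1},r_t).$$
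Requests beyond $\kappa_n$ cost every policy the same amount. In our policies and upper bounds we therefore truncate $x_t$ at $\kappa_n$.

**Assumption 1 (monotone switch costs).** If $i\le j\le k\le l$, then $d(j,k)\le d(i,l)$.

Under this assumption, balls are intervals and $[j,l]$ has diameter $d(j,l)$.

*Remark 1.* The assumption covers flat fees, proportional costs, and any positive, concave, non-decreasing function of the change in capacity. Asymmetric costs $d(i,j)+p_j-p_i$ are also covered, since the extra terms telescope. This includes the two switch costs of [1].

### 2.2 Performance Metrics

Let OPT-OFF be the optimal offline policy and $C^*$ its total cost. The competitive ratio $\rho^{\mathcal P}$ of a policy $\mathcal P$ is the infimum of those $\rho$ for which
$$\mathbb E[C^{\mathcal P}]\le\rho\, C^*+A$$
on all finite arrival sequences, for some $A$ independent of the sequence. Unlike [1], we allow this additive constant. Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the infima of $\rho^{\mathcal P}$ over deterministic and randomized online policies.

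*Goal*: We want to determine $\rho_{\rm det}$ and $\rho_{\rm rand}$ from the menu.

### 2.3 Two Parameters of a Menu

**Definition 1.** With the convention $c/0=\infty$, the *burst index* is
$$b=\max_{i\le j<k}\ \min\left\{\frac{c_{j+1}}{c_i},\ \frac{\kappa_k-\kappa_j}{d(i,k)+c_k}\right\}.$$

To interpret this, suppose that the offline policy rests at level $i$ and visits level $k$ for bursts. An online policy must either pay to stay above level $j$ or be caught by the bursts. The two terms price these options.

The *halo* of a non-empty interval $I=[j,l]$ is
$$\widehat I=\{y:\ c_y\le 2c_l\ \text{ and }\ \kappa_y\ge\kappa_j-2c_l\}.$$
In a slot with $\kappa_j$ requests, each level in $I$ costs at most $c_l$, while each level outside $\widehat I$ costs more than $2c_l$.

**Definition 2.** For $\lambda>0$, a non-empty interval $[j,l]$ is *$\lambda$-regular* if
$$c_l\le\lambda<d(j,l)\le16\lambda .$$
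A *$\lambda$-tree* is a perfect binary tree of $\lambda$-regular intervals in which children are contained in their parent and siblings have disjoint halos. A single node has depth 0. Let $h_\lambda(I)$ be the largest depth of a $\lambda$-tree rooted at $I$. The *search depth* $h$ is the maximum of $h_\lambda(I)$ over all $\lambda$ and all $\lambda$-regular $I$, or 0 if there are none.

For fixed $\lambda$, the values $h_\lambda(I)$ can be computed by dynamic programming over pairs of subintervals. The set of regular intervals changes at only $O(n^2)$ values of $\lambda$. Hence $h$, like $b$, is computable in polynomial time.

## 3 Policies

### 3.1 Search-and-Zoom (SZ)

SZ works in phases. A phase has an *anchor* $q$ and a *radius* $R$. It searches the ball $B=[a,a']=\{y:d(q,y)\le R\}$ with tolerance $\lambda=R/8$. The policy has three ingredients.

*Candidates.* Number the slots of the phase from 1. After $t$ slots, let
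$$j_t=\min\Big\{y:\sum_{\tau\le t}(x_\tau-\kappa_y)^+\le\lambda\Big\},\qquad l_t=\max\{y:\ t\,c_y\le\lambda\},$$
with $l_t=0$ if no level qualifies. The candidate interval $I_t=[j_t,l_t]$ shrinks as $t$ grows.

*Pivots.* A *pivot* of a $\lambda$-regular interval $I$ is a level that lies in $\widehat J$ for every $\lambda$-regular $J\subseteq I$ with $h_\lambda(J)=h_\lambda(I)$. It plays the role of the midpoint in binary search.

*The floor.* Let $\beta=\max\{1,b\}$. Define $s(q,R)$ as the lowest level $s\ge a$ such that
$$\kappa_z-\kappa_s\le2\beta\,\big(R+d(q,z)+c_z\big)\quad\text{for all levels }z.\tag{1}$$
Level $n$ satisfies (1), so $s(q,R)$ exists. SZ guards against bursts by never renting below a floor $\sigma$ of this form. A budget $Z$ prevents a distant floor from being moved too often.

**Algorithm 1: Search-and-Zoom**

Initialize $q=1$, $R=c_2$ and $Z=0$. In each phase:

1. Compute $\lambda$ and $B=[a,a']$. Set the *target* to $y=a$.
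2. If $Z<R$, *refresh* the floor by setting $\sigma=s(q,R)$ and $Z=d(q,\sigma)/2$. In either case, subtract $R$ from $Z$.
3. For $t=1,2,\dots$:
   - Rent level $\max\{y,\sigma\}$, observe $x_t$, and compute $I_t$.
   - If $I_t\cap B=\emptyset$ or $I_t$ has diameter at most $\lambda$, go to Step 4.
   - If $y\notin\widehat I_t$, replace $y$ by $a'$ when $a'\in\widehat I_t$, and by a pivot of $I_t$ otherwise.
4. Let $X$ be the largest $x_\tau$ in the phase, and let $G=\min_z\{d(q,z)+c_z+(X-\kappa_z)^+\}$.
   - If $j_t>a'$, $l_t<a$ or $G>2R$, *zoom out*: replace $R$ by $\max\{2R,G\}$.
   - Otherwise, *zoom in*: replace $q$ by $\min\{l_t,a'\}$ and $R$ by $R/2$.

Lemmas 1 and 2 show that the pivots in Step 3 exist.

### 3.2 Weighted Median (WM)

This policy is for a *flat fee*, meaning that $d(i,j)=W$ for all $i\ne j$. Let $L=\log n$ and $\theta=(\log L)/L$, with $n\ge16$.

**Algorithm 2: Weighted Median**

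Initialize weights $\pi(z)=1/n$. In each step:

1. Let $V=\sum_z\pi(z)$. Choose $y$ such that the levels strictly below it and the levels strictly above it each weigh at most $V/2$.
2. Rent level $y$ until its rent and service cost in this step reaches $\theta W$.
3. Let $F(z)$ be the rent and service cost that level $z$ would have incurred in this step. Replace $\pi(z)$ by $\pi(z)\,n^{-F(z)/W}+V/(nL)$.

### 3.3 An Illustration

Take seven levels with $c_i=4^i$, $\kappa_i=4^8i$ and a flat fee $W=\kappa_7$. Every interval is its own halo. For $\lambda=W/2$, the regular intervals are those with at least two levels, and those with at least four levels have depth 1. The only pivot of $[1,7]$ is therefore level 4, as in ordinary bisection.

Now change the rents to $c_i=10+i$. Every halo then contains level 7, so $h=0$. The menu has as many levels as before but forces no search.

## 4 Main Results and Discussion

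Our first theorem characterizes the competitive ratio of each menu.

**Theorem 1.** For every menu satisfying Assumption 1:

(a) $\rho_{\rm det}\le\rho^{\rm SZ}\le 8184\,(1+h+b)$.

(b) $\rho_{\rm rand}\ge(1+h+b)/165$.

Up to constants, searching and bursts are thus the only two sources of difficulty, and their costs add. Randomization helps by at most a constant factor. We have not optimized the constants.

For two levels, $h=0$ and only the burst term remains. The next corollary shows what a menu needs in order to have a large search term.

**Corollary 1.** Under Assumption 1:

(a) $h\le\log n-1$.

(b) If $\kappa_i\le\gamma c_i$ for all $i\ge2$, where $\gamma\ge2$, then $h\le1+\log\log\gamma$.

(c) If $d(i,j)=w|\kappa_i-\kappa_j|$ with $w>0$, then $h\le3$ and $b\le1/w$. Hence $\rho_{\rm det}=O(1+1/w)$ for any number of levels and any rents.

For linear prices, both parameters can be evaluated.

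**Corollary 2.** Let the capacities be $0,1,\dots,N$, and let capacity $i$ have rent $i/\gamma$, where $\gamma\ge1$. Let a switch from $i$ to $j\neq i$ cost $W+w|i-j|$, where $W\ge1$ and $w\ge0$. Then both $\rho_{\rm det}$ and $\rho_{\rm rand}$ are
$$\Theta\Big(\log\log\big(4+\min\{\gamma,\,N,\,W/w\}\big)+\min\{\gamma,\,N/W,\,1/w\}\Big),$$
with universal constants.

For example, a flat fee with $W\ge N\ge\gamma\ge4$ gives $\Theta(\log\log\gamma)$. Here $\gamma$ is the cost of forwarding a request divided by the rent for serving it at the edge. Even with linear prices and harmless bursts, then, no constant ratio holds for all $\gamma$.

For a flat fee we have sharper worst-case bounds.

**Theorem 2.** Consider flat-fee menus with $n$ sufficiently large, and let $\varepsilon=(\kappa_n+c_n)/W$.

(a) On every such menu, $\rho^{\rm WM}\le(1+\varepsilon)\big(\log n+2\log\log n+O(1)\big)$.

(b) There are such menus, with $\varepsilon$ arbitrarily small, on which $\rho_{\rm det}\ge\log n+\frac1{32}\log\log n-O(1)$.

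The worst deterministic ratio among flat-fee menus with $\varepsilon\le1/\log n$ is therefore $\log n+\Theta(\log\log n)$. The first term is the cost of binary search. The second arises because a policy must either pay to confirm each comparison or risk being misled cheaply.

Our last result shows that some condition such as Assumption 1 is needed.

**Theorem 3.** For every even $n\ge4$, there is a menu with non-monotone metric switch costs on which $\rho_{\rm det}\ge(n-2)/8$ and $\rho_{\rm rand}=O(\log n)$.

## 5 Conclusion

Under monotone switch costs, the search depth and the burst index determine the optimal competitive ratio of a menu up to universal constants, and a deterministic policy attains this order. The constants in Theorem 1 are far apart, and the second-order coefficient in Theorem 2 is only placed between $1/32$ and $2$. Time-varying rents and asymmetric switch costs beyond those of Remark 1 are not covered.

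# Appendix

## 6 Proof Outlines

### 6.1 Proof Outline for Theorem 1

Each discarded pivot lowers the depth of the candidate interval, so a phase has at most $h+3$ targets. The losses from bursts telescope within a phase, and the floor bounds their sum. A phase therefore costs $O(1+h+b)(R+G)$ in the amortized sense. A potential function then shows that $\sum(R+G)=O(C^*)$, up to an additive constant.

For part (b), rare independent bursts give $\Omega(b)$, and a random descent through a $\lambda$-tree gives $\Omega(h)$.

### 6.2 Proof Outline for Theorems 2 and 3

Each step of WM nearly halves the total weight, while the weight of the offline level falls only when OPT-OFF pays. For the lower bound, we view a policy as a comparison tree. Either some path contains many expensive comparisons, or one cheap lie lengthens some path by about $\log\log n$.

For Theorem 3, we pair the levels so that any one pair can be made expensive while every other pair keeps a cheap member.

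## 7 Proofs

### 7.1 Proof of Theorem 1(a)

Sums without an index run over all phases, including an unfinished last phase, for which $G$ is defined as in Step 4. We write $S=\sum R$ and $\Delta=d(1,n)$.

**Lemma 1.**

(a) $\widehat I$ is an interval containing $I$, and $J\subseteq I$ implies $\widehat J\subseteq\widehat I$.

(b) Nodes at the same depth of a $\lambda$-tree have disjoint halos. If one such node $[j,l]$ lies below another $[j',l']$, then $c_{j'}>2c_l$.

(c) Every $\lambda$-regular $I$ has a pivot, and every pivot $y$ lies in $\widehat I$. If $J\subseteq I$ is $\lambda$-regular and $y\notin\widehat J$, then $h_\lambda(J)<h_\lambda(I)$.

*Proof.* Part (a) holds because rents and capacities increase with the level.

In (b), the two nodes lie within a pair of siblings, so their halos are disjoint by (a). Level $j'$ meets the capacity condition for the halo of $[j,l]$, so it must fail the rent condition.

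For (c), replacing the root of a tree shows that $h_\lambda(J)\le h_\lambda(I)$ for regular $J\subseteq I$. Two subintervals attaining equality cannot have disjoint halos, since they would be the children of a deeper tree rooted at $I$. Pairwise intersecting intervals have a common point, so a pivot exists. The other claims follow from the definition of a pivot. ∎

The next lemma describes a single phase.

**Lemma 2.** In every phase, $c_a\le R$, Step 3 is well defined, and there are at most $h+3$ targets. All targets and the next anchor lie in $B$. The target $y$ used in a slot $t\ge2$ satisfies
$$(t-1)c_y\le2\lambda,\qquad\sum_{\tau<t}(x_\tau-\kappa_y)^+\le3\lambda.\tag{2}$$

*Proof.* We have $c_q\le R$ initially, and zooming out preserves this. On zooming in, the new anchor lies in $B$ and is at most $l_t$, so its rent is at most $\lambda\le R/2$. Hence $c_a\le c_q\le R$ in every phase.

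The halos $\widehat I_t$ shrink with $t$. When a pivot is requested, $\widehat I_t$ therefore contains neither $a$ nor $a'$. It is an interval that meets $B$, so it lies within $B$. Thus $c_{l_t}\le\lambda<d(j_t,l_t)\le2R=16\lambda$, which means that $I_t$ is regular. Its pivot lies in $\widehat I_t\subseteq B$.

By Lemma 1(c), $h_\lambda(I_t)$ falls strictly from one pivot request to the next. So there are at most $h+1$ pivots, in addition to the targets $a$ and $a'$.

Finally, the target in slot $t\ge2$ lies in $\widehat I_{t-1}$. Both $c_y$ and $\kappa_{j_{t-1}}-\kappa_y$ are thus at most $2c_{l_{t-1}}\le2\lambda/(t-1)$. Together with the definition of $j_{t-1}$, this gives (2). ∎

We now show that the floor is affordable, limits the loss from a burst, and moves little.

**Lemma 3.** In every phase,
$$c_\sigma\le\beta c_a,\qquad \kappa_z-\kappa_\sigma\le6\beta\big(R+d(q,z)+c_z\big)\ \text{ for all }z.\tag{3}$$
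The total distance moved by the floor, starting from level 1, is at most $9S+2\Delta$.

*Proof.* We first show that if $s=s(q,R)>a$, then
$$c_s\le\beta c_i\quad\text{whenever}\quad d(q,i)\le\max\{R,d(q,s)\}.\tag{4}$$
This is clear for $i\ge s$, so let $i<s$. Level $s-1$ violates (1) for some $z\ge s$. If $d(q,s)>R$, then $q<s\le z$ and so $d(q,s)\le d(q,z)$. In every case, then, $d(i,z)\le R+2d(q,z)$. It follows that
$$\kappa_z-\kappa_{s-1}>\beta\big(d(i,z)+c_z\big).$$
Definition 1, applied to the triple $(i,s-1,z)$, now forces $c_s/c_i\le b$. This proves (4).

In a phase with a refresh, (3) follows from (1) and (4). The rent bound is trivial if $\sigma=a$.

Now take a phase without a refresh. Let $(q_*,R_*)$ be the parameters at the last refresh, and let $\ell=d(q_*,\sigma)$. By Step 2, the radii from that phase through the current one sum to at most $\ell/2$. Each phase moves the anchor by at most its radius, so
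$$R_*\le\ell/2,\qquad d(q_*,q)+R\le\ell/2.$$
Hence $\sigma$ lies above the ball of the refresh phase, and $d(q_*,a)\le\ell$. Applying (4) at $(q_*,R_*)$ gives $c_\sigma\le\beta c_a$.

For $z>\sigma$, monotonicity gives $d(q_*,z)\ge\ell$. Therefore $d(q,z)\ge d(q_*,z)/2$ and $R_*+d(q_*,z)\le3d(q,z)$. The second part of (3) then follows from (1) at $(q_*,R_*)$. For $z\le\sigma$ it is trivial.

Let $\ell_e$ be the value of $\ell$ at the $e$-th refresh. Unless this refresh is the last, $\ell_e/2$ is less than the sum of the radii from refresh $e$ through refresh $e+1$. So $\sum_e\ell_e\le4S+\Delta$. Routing each move of the floor through the corresponding anchors bounds its total movement by $2\sum_e\ell_e+S\le 9S+2\Delta$. ∎

These two lemmas bound the cost of SZ in terms of its phases.

**Lemma 4.** $C^{\rm SZ}\le31(1+h+b)\sum(R+G)+2\Delta$.

*Proof.* Consider a phase with $T$ slots.

*Rent cost.* The rent in a slot is at most $c_y+c_\sigma$. By (2), a target last used in slot $t\ge2$ contributes at most $tc_y\le4\lambda$. A target used only in slot 1 contributes $c_a\le R$.

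The phase did not end before slot $T$, so $(T-1)c_a\le\lambda$. By (3), the floor contributes at most $\beta Tc_a\le2\beta R$. The total rent is at most $(h+3+2\beta)R$.

*Service cost.* Let $M_t=\max\{\kappa_\sigma,x_1,\dots,x_t\}$, with $M_0=\kappa_\sigma$. Consider a target $y$ last used in slot $t$, and put $r=\max\{y,\sigma\}$. By (2), its earlier slots cost at most $3\lambda$ in total, and $M_{t-1}\le\kappa_r+3\lambda$. Both statements are trivial when $t=1$. Its last slot therefore costs
$$(x_t-\kappa_r)^+\le M_t-M_{t-1}+3\lambda.$$
The increments of $M_t$ sum to $(X-\kappa_\sigma)^+$. Applying (3) to the level $z$ that defines $G$ gives $(X-\kappa_\sigma)^+\le6\beta(R+G)$. The total service cost is thus at most $(h+3)R+6\beta(R+G)$.

*Switch cost.* By monotonicity, changing one argument of $\max\{y,\sigma\}$ moves the maximum no farther than it moves that argument. So the switch cost is at most the movement of the target plus the movement of the floor. The path from $q$ through the targets to the next anchor has at most $h+4$ hops, each of length at most $2R$.

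Adding these bounds and using Lemma 3 gives
$$C^{\rm SZ}\le(4h+23+8\beta)\sum(R+G)+2\Delta.$$
The lemma follows since $\beta\le1+b$. ∎

It remains to charge the phases to OPT-OFF.

**Lemma 5.** $\sum(R+G)\le264\,C^*+6c_2$.

*Proof.* Consider a completed phase with $t$ slots. Let $o$ be the offline level just before the phase, $o'$ the offline level in its last slot, and $P$ the offline cost in the phase. Let $(q',R')$ be the next parameters, and define
$$\Phi=\max\{R,\ 4d(q,o)-R\},\qquad\Phi'=\max\{R',\ 4d(q',o')-R'\}.$$
We claim that
$$R+G\le6\,(\Phi-\Phi'+44P).\tag{5}$$

Let $u$ and $v$ be the lowest and highest offline levels in the phase. Both $d(u,v)$ and $d(o,o')$ are at most $P$. OPT-OFF pays at least the service cost of $v$ and at least the rent of $u$. Hence
$$P\le\lambda\quad\Longrightarrow\quad v\ge j_t\ \text{ and }\ u\le l_t.\tag{6}$$

*Case 1: SZ zooms out.* Let $D=d(q,o')$. In the definition of $G$, take $z$ to be the offline level in a slot with $X$ requests. This gives $G\le D+P$.

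We also have $R\le D+8P$. This is immediate if $P>\lambda$ or $G>2R$. Otherwise $j_t>a'$ or $l_t<a$, so by (6) OPT-OFF visits a level outside $B$, and $R<D+P$.

Thus $R'\le2D+16P$, which is equivalent to $R'\le4D-R'+32P$. Therefore
$$\Phi'\le4D-R'+32P\le\Phi+R-R'+36P.$$
Since $R'\geq 2R$, we have $R+G\le R+R'\le3(R'-R)$, and (5) follows.

*Case 2: SZ zooms in and $P\le\lambda$.* If $j_t>l_t$, then $q'=l_t$, which lies in $[u,v]$ by (6). Otherwise $I_t$ meets $B$, so the phase ended because $I_t$ has diameter at most $\lambda$. In that event $q'\in I_t$, and $I_t$ meets $[u,v]$ by (6).

Either way, $d(q',o')\le2\lambda$. Hence $\Phi'=R/2\le\Phi-R/2$. Since $G\le2R$, we obtain (5).

*Case 3: SZ zooms in and $P>\lambda$.* Here $d(q',o')\le d(q,o)+R+P$, so $\Phi'\le\Phi+\frac92R+4P$. As $R<8P$, this gives $R/2\le\Phi-\Phi'+44P$. Again $G\le2R$, and (5) follows.

In an unfinished last phase, any $z\in I_t\cap B$ shows that $G\le R+2\lambda$, so $R+G\le6\Phi$. The initial potential is $c_2$. Summing over the phases proves the lemma. ∎

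Lemmas 4 and 5 prove Theorem 1(a), since $31\cdot264=8184$. ∎

### 7.2 Proof of Theorem 1(b)

We construct random arrival sequences of unbounded length and compare expected costs. By averaging, a bound against all deterministic policies also holds against randomized ones. The additive constant and the first offline move vanish in the limit.

**Lemma 6.** $\rho_{\rm rand}\ge b/3$.

*Proof.* Since $\rho_{\rm rand}\ge1$, we may assume $b>1$. Take a triple $(i,j,k)$ attaining $b$, and let $p=c_{j+1}/(\kappa_k-\kappa_j)$. Then $p<1$, because $\kappa_k-\kappa_j>c_k$. Independently in each slot, send $\kappa_k$ requests with probability $p$ and none otherwise.

An online policy above level $j$ pays rent at least $c_{j+1}$. At level $j$ or below, its expected service cost is at least $p(\kappa_k-\kappa_j)=c_{j+1}$.

An offline policy can use level $k$ in the busy slots and level $i$ otherwise. Its expected cost per slot is at most
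$$c_i+2p\big(d(i,k)+c_k\big)\le3c_{j+1}/b.\qquad∎$$

**Lemma 7.** $\rho_{\rm rand}\ge\lfloor h/2\rfloor/80$.

*Proof.* Assume $m=\lfloor h/2\rfloor\ge1$, and fix a $\lambda$-tree of depth $h$ with root $J_0$. The input consists of independent rounds of $m$ blocks each. For $k=1,\dots,m$, a fair coin selects $J_k=[u_k,v_k]$ as the lowest or the highest of the four grandchildren of $J_{k-1}$. Block $k$ has
$$\lfloor\lambda/c_{v_k}\rfloor\ge\lambda/(2c_{v_k})$$
slots, each with $\kappa_{u_k}$ requests. Regularity ensures that $0<c_{v_k}\le\lambda$.

*Online cost.* By Lemma 1(b), the two possible halos of $J_k$ lie on opposite sides of a middle grandchild. That grandchild has diameter greater than $\lambda$, so by monotonicity the two halos are more than $\lambda$ apart.

With probability at least $1/2$, the policy's level in the slot before the block is therefore more than $\lambda/2$ from $\widehat J_k$. In that event it either pays more than $\lambda/2$ to enter $\widehat J_k$, or pays more than $2c_{v_k}$ in every slot of the block. Its expected cost per round is at least $m\lambda/4$.

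*Offline cost.* Rent level $v_m$ throughout the round. Moving there from the previous round's level costs at most $16\lambda$, and there is no service cost.

Given $J_k$, the level $v_m$ is uniform on $2^{m-k}$ levels. By Lemma 1(b), their rents at least double from one to the next, and all are at most $c_{v_k}$. Thus $\mathbb E[c_{v_m}/c_{v_k}]\le2\cdot2^{k-m}$. Summing over $k$, the expected rent is at most $4\lambda$.

The ratio is therefore at least $(m\lambda/4)/(20\lambda)=m/80$. ∎

Together these lemmas give $1+h+b\le2+160\rho_{\rm rand}+3\rho_{\rm rand}\le165\rho_{\rm rand}$. ∎

### 7.3 Proofs of the Corollaries

*Proof of Corollary 1.* The bounds on $h$ are trivial if $h=0$, so fix a $\lambda$-tree of depth $h\ge1$.

(a) Its $2^h$ leaves are disjoint, and each has at least two levels.

(b) Let $[j,l]$ be the upper child of the root. Its halo excludes a level below $j$, so $2c_l<\kappa_j\le\gamma c_j$. This child contains $2^{h-1}$ leaves, so Lemma 1(b) gives $c_l\ge2^{2^{h-1}-1}c_j$. Hence $2^{2^{h-1}}<\gamma$.

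(c) The diameters of the leaves sum to at most the diameter of the root, so $2^h\lambda<16\lambda$. The bound on $b$ is immediate from Definition 1. ∎

*Proof of Corollary 2.* Index the levels by their capacities. For any triple $(i,j,k)$, put $e=k-j\le N$. The second term in Definition 1 is at most $e/(W+we+e/\gamma)$, which increases with $e$. The triple $(0,0,N)$ attains this bound with $e=N$. Thus
$$b=\frac1{W/N+w+1/\gamma}=\Theta\big(\min\{\gamma,N/W,1/w\}\big).$$
Let $U=\min\{\gamma,N,W/w\}$. By Theorem 1, it suffices to show that $h=\log\log(4+U)\pm O(1)$.

*Upper bound.* Corollary 1(b) gives $h\le1+\log\log(4+\gamma)$. Suppose that $h\ge5$, and let the root $[j,l]$ of a deepest tree have length $e=l-j\le N$. Regularity gives $we\le16\lambda$. Some leaf has length at most $e/32$, so $\lambda<W+\lambda/2$. Hence $\lambda<2W$ and $e\le32W/w$. On the other hand, Lemma 1(b) gives $e\ge2^{2^h-1}-1$. These inequalities prove the upper bound.

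*Lower bound.* Let $\lambda=W/2$, and let $g\ge0$ be an integer with $4\cdot8^{2^g}\le U$. To each dyadic range $\{k,\dots,k'\}$ of $\{1,\dots,2^g\}$, assign the interval $[8^k,\,2\cdot8^{k'}]$. Its top rent is at most $1/2$ and its diameter lies in $[W,2W]$, so it is regular. Its halo lies within $[8^k-1,\,4\cdot8^{k'}]$, so siblings have disjoint halos. Hence $h\ge g$. If no such $g$ exists, then $U<32$ and there is nothing to prove. ∎

### 7.4 Proof of Theorem 2(a)

Consider a completed step in which level $y$ incurs service cost $F_1$ and rent $F_2$. Put $\alpha_i=n^{-F_i/W}$, so that $\alpha_1\alpha_2\le n^{-\theta}=1/L$.

Levels $z\le y$ have $F(z)\ge F_1$, and levels $z\ge y$ have $F(z)\ge F_2$. Split the weight of $y$ between the two sides so that each weighs $V/2$. Since $\alpha_1+\alpha_2\le1+\alpha_1\alpha_2$, the new total weight is at most
$$\frac V2(\alpha_1+\alpha_2)+\frac VL\le\frac V2\Big(1+\frac3L\Big).$$

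Suppose that OPT-OFF pays $P$ in the step and goes from level $o$ to level $o'$. If it does not switch, the new weight of $o'$ is at least $\pi(o)n^{-P/W}$. If it switches, then $P\ge W$, and the new weight of $o'$ is at least $V/(nL)$. In both cases this weight is at least $\pi(o)(nL)^{-P/W}$.

After $m$ completed steps we therefore have
$$\frac1n\,(nL)^{-C^*/W}\le\Big(\frac{1+3/L}{2}\Big)^m.$$
Each step, including an unfinished one, costs WM at most $(1+\theta+\varepsilon)W$. Hence
$$\rho^{\rm WM}\le\frac{(1+\theta+\varepsilon)(L+\log L)}{1-\log(1+3/L)}\le(1+\varepsilon)\big(L+2\log L+O(1)\big).\qquad∎$$

### 7.5 Proof of Theorem 2(b)

Take $\kappa_i=2^i$, $c_i=L^{2(i-n-1)}$ and any $W\ge2^{n+2}$. Let $\delta=(\log L)/(4L)$, and fix a deterministic policy.

*Probes.* Suppose that the policy has chosen level $y$ for the next slot. The answer *up* sends $2^{y+1}$ requests per slot, and the answer *down* sends none. Either answer continues until the policy chooses a different level for the next slot, or its rent and service cost $F$ in this probe reaches $2W$. Thus $F\le3W$.

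Charge to the probe both $F$ and the switch that ends it, if there is one. Every probe then costs the policy at least $W$. A probe with $F>\delta W$ costs it at least $(1+\delta)W$.

For a level $z\ne y$, the *truthful* answer is up if $z>y$ and down if $z<y$. A truthful answer costs level $z$ at most $F/L^2\le3W/L^2$. The untruthful answer up, given when $z<y$, costs level $z$ at most $2F$.

*The comparison tree.* Starting from any history, the answers generate an infinite binary tree whose nodes are labelled by the policy's levels. Call a node *cheap* if answering up there gives $F\le\delta W$. The *truthful path* of $z$ follows the truthful answers and stops if it reaches a node labelled $z$.

A *round* consists of a finite path and a level $z$, which the offline policy rents throughout after paying at most $W$. We show that there is always a round with cost ratio at least $L+\frac1{32}\log L-O(1)$. Concatenating such rounds proves the theorem.

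Let $m=\lceil L+\log L\rceil$. A truthful round with at most $m$ answers has offline cost at most $(1+O(1/L))W$.

*Case 1: some truthful path has at least $m$ answers.* Its first $m$ answers give a ratio of at least $L+\log L-O(1)$.

In the remaining cases, the $n$ truthful paths stop at distinct nodes of depth less than $m$. Call an answer *marked* if it is down at a cheap node or up at any other node. Exactly one answer at each node is marked. By Hoeffding's inequality, the number of nodes of depth less than $m$ that are reached with fewer than $L/4$ marked answers is at most
$$m\sum_{i\le m/4}\binom mi\le m\,2^me^{-m/8}\le n/4$$
for large $n$. At most $n/4$ nodes have depth less than $L-3$. So at least $n/2$ levels have truthful paths with at least $L-3$ answers, of which at least $L/4$ are marked.

*Case 2: one of these paths has at least $L/8$ marked up answers.* On this path the policy pays at least
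$$(L-3+\delta L/8)W=\big(L+\tfrac1{32}\log L-3\big)W,$$
which gives the required ratio.

*Case 3: each of these paths has at least $L/8$ down answers at cheap nodes.* For each such level $z$ and each such node on its path, form a new path. It follows the truthful path to that node, answers up there, and then continues truthfully until it reaches a node labelled $z$, if it ever does.

There are at least $nL/16$ such pairs of a level and a node. No two of their paths stop at the same node, because a stopping node determines $z$ and hence the position of the lie. So one path has at least $m'=\lfloor\log(nL/16)\rfloor\ge L+\log L-5$ answers.

Use its first $m'$ answers as the round. The lie costs level $z$ at most $2\delta W$, so the ratio is at least
$$\frac{L+\log L-5}{1+2\delta+O(1/L)}\ge L+\tfrac12\log L-O(1).\qquad∎$$

### 7.6 Proof of Theorem 3

Let $n=2k$, $\kappa_i=i$, $c_i=k^{i-n-1}$ and $W=k(n+1)$. Group the levels into pairs $\{i,i+k\}$ for $1\le i\le k$. A switch costs $W/k$ within a pair and $W$ between pairs.

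*Deterministic policies.* Suppose that the policy's most recent level belongs to the pair $\{i,i+k\}$. Attack this pair with a block of $\lceil W/c_{i+k}\rceil$ slots, each with $i+1$ requests. Both levels of the pair cost at least $c_{i+k}$ per slot. The policy therefore pays at least $W$ in the block, whether or not it leaves the pair.

Every other pair has a level in $[i+1,i+k-1]$. That level has no service cost in the block and pays rent at most $2W/k$.

In any $k-1$ consecutive blocks, some pair is never attacked. An offline policy can move to that pair and use its cheap member in each block. It pays at most $W+(k-1)\cdot3W/k\le4W$. Hence $\rho_{\rm det}\ge(k-1)/4=(n-2)/8$.

*Randomized policies.* The metric is a hierarchically separated tree. By [11], every $n$-point metric of this kind admits a randomized $O(\log n)$-competitive algorithm for arbitrary non-negative tasks, when each task is revealed before the move.

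Run that algorithm on the tasks $y\mapsto c_y+(x_t-\kappa_y)^+$, and rent in slot $t$ the level that it used in slot $t-1$. The two levels differ only when the algorithm moves. The extra cost in such a slot is at most $\kappa_n+c_n\le W/k$, which is at most the cost of that move. The delay therefore at most doubles the cost, and $\rho_{\rm rand}=O(\log n)$. ∎
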